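# The Bias of the Nonparametric Bellman Equation: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonparametric Bellman equation of Tosatto, Carvalho and Peters evaluates a policy from a fixed batch of transitions. Its main guarantee bounds the bias at finite bandwidth, through a long chain of integral estimates. We show that this bound is false as stated, even up to a constant factor: one source of error is missing, and two constants are too small. We prove a corrected bound under the same hypotheses, using one operator identity and a one-dimensional monotonicity argument. None of its three coefficients can be lowered. Its regression term grows linearly with the dimension, whereas the original one grows exponentially.

## 1 Introduction

Kernel methods turn a batch of transitions into a model whose Bellman equation can be solved exactly [4], [5]. Tosatto, Carvalho and Peters [1], extending [2], differentiate this solution to obtain an off-policy policy gradient. The quality of the method depends on the distance between the value function of the model and the true one. Their main result, [1, Theorem 3], bounds this distance in the limit of infinite data.

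The argument in [1] uses three propositions on the fixed point and a regression bound imported from [3]. It then estimates a sequence of multiple integrals and unrolls a recursion. Once the estimator is written as a product of averaging operators, most of this work disappears. The operator form also exposes a missing term. The estimator averages the *transitions* of nearby state-action pairs as well as their rewards, and the hypotheses of [1] do not make the resulting error small.

**Contribution.** The inequality printed in [1, Theorem 3] is false (Section 5), so we cannot prove it verbatim. We give a short, self-contained proof of a corrected inequality under exactly its hypotheses. We bound the additional term explicitly for regular dynamics, and show that some condition on the dynamics is unavoidable. Our Theorems 1–3 correspond to those of [1]: the first is recovered in full, and the other two are replaced by sharp versions. No result of [1]–[3] is used in the proofs.

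## 2 Problem Statement

Let the states be $s\in\mathbb R^{d_s}$ and the actions $a\in\mathbb R^{d_a}$, and write $x=(s,a)\in\mathbb R^d$. A transition from $x$ produces a next state with density $p(\cdot|x)$, a reward $R$ with mean $r(x)$, and a possibly random discount $\gamma(x,s')\in[0,\gamma_c]$, where $\gamma_c<1$. Set $p_\gamma(s'|x)=p(s'|x)\,\mathbb E[\gamma(x,s')]$. The policy $\pi$ may be stochastic or deterministic. The dataset consists of i.i.d. transitions $(x_i,r_i,s_i',\gamma_i)$, where $x_i$ has density $\beta$.

We write $\|\cdot\|$ for the supremum norm and $|\cdot|$ for the $\ell_1$ norm. As in [3] and the appendix of [1], Lipschitz constants refer to $|\cdot|$. A Euclidean Lipschitz constant is also valid for this norm.

Let $\kappa(x,z)$ be the product of the Gaussian state and action kernels, with standard deviations $\mathbf h=[\mathbf h_\psi,\mathbf h_\varphi]=(h_1,\dots,h_d)$. Let $\phi$ be the Gaussian next-state kernel, with standard deviations $\mathbf h_\phi$. Define

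$$
\Pi f(s)=\int f(s,a)\,\pi(\mathrm da|s),\qquad Pv(x)=\int v(s')\,p_\gamma(s'|x)\,\mathrm ds',
$$

$$
Kf(x)=\frac{\int f(z)\kappa(x,z)\beta(z)\,\mathrm dz}{\int \kappa(x,z)\beta(z)\,\mathrm dz},\qquad Gv(s)=\int v(s')\,\phi(s',s)\,\mathrm ds'.
$$

The operators $\Pi$, $K$ and $G$ are averages, so they have norm one on bounded measurable functions. The operator $P$ has norm at most $\gamma_c$. The true value function is the bounded solution of

$$
V^*=\Pi(r+PV^*).\tag{1}
$$

**The Published Bound.** Let $V_D$ be the infinite-data estimate, defined in (4) below. It is deterministic, so it equals its expectation over the data. The hypotheses of [1, Theorem 3] are

$$
|R|\le R_{\max},\qquad \operatorname{Lip}(r)\le L_R,\qquad \operatorname{Lip}(\log\beta)\le L_\beta,\qquad \operatorname{Lip}(V_D)\le L_V.\tag{H}
$$

The claimed conclusion is

$$
\|V_D-V^*\|\le\frac1{1-\gamma_c}\Big(\mathrm A_{\rm Bias}+\gamma_cL_V\sum_{k=1}^{d_s}\frac{h_{\phi,k}}{\sqrt{2\pi}}\Big),\tag{2}
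$$

where

$$
\mathrm A_{\rm Bias}=\frac{L_R\sum_k h_k\big(\prod_{i\ne k}\chi_i^+\big)\big(\frac1{\sqrt{2\pi}}+\frac{L_\beta h_k}2\chi_k^+\big)}{\prod_i\chi_i^-},\qquad
\chi_k^\pm=e^{L_\beta^2h_k^2/2}\Big(1\pm\operatorname{erf}\frac{L_\beta h_k}{\sqrt2}\Big).
$$

## 3 Bias of the Nonparametric Value Estimate

We first put the estimator in operator form and then separate its sources of error. The proofs are in Appendix A.

### 3.1 A Nonparametric Bellman Equation in Operator Form

**Definition 1** (following [1]). Let $\varepsilon_i(x)=\kappa(x,x_i)/\sum_j\kappa(x,x_j)$. The nonparametric Bellman equation on $n$ samples is

$$
V_n(s)=\sum_{i=1}^n\Pi\varepsilon_i(s)\,\big(r_i+\gamma_i\,GV_n(s_i')\big).\tag{3}
$$

Its infinite-data form, in which sample averages are replaced by expectations, is

$$
V_D=\Pi K(r+PGV_D).\tag{4}
$$

Thus (4) is the Bellman equation (1) with two smoothing operators inserted.

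**Theorem 1.** *Let $|R|\le R_{\max}$, $\mathbf r=(r_i)_{i\le n}$ and $\hat{\mathbf P}_{ij}=\gamma_i\,G\Pi\varepsilon_j(s_i')$. The matrix $I-\hat{\mathbf P}$ is invertible, and the only solution of (3) is*

$$
V_n=\sum_iq_i\,\Pi\varepsilon_i,\qquad \mathbf q=(I-\hat{\mathbf P})^{-1}\mathbf r.
$$

*Equations (1) and (4) each have exactly one bounded solution. All three solutions are bounded by $V_{\max}=R_{\max}/(1-\gamma_c)$.*

As in [1], we take (4) as the definition of $V_D$. Appendix A.3 shows that $V_D$ is also the almost sure limit of $V_n$, so both readings of "infinite data" agree.

### 3.2 A Theoretical Analysis

By the law of large numbers, $Kf(x)$ is the almost sure limit of the Nadaraya–Watson estimate of $f(x)$ under zero-mean noise. Its error is controlled by the average distance from $x$ at which it evaluates $f$. Define

$$
m_k=\sqrt{\frac2\pi}\,\frac{h_k}{\chi_k^+}+L_\beta h_k^2,\qquad M=\sum_{k=1}^dm_k,\qquad M_\phi=\sqrt{\frac2\pi}\sum_{k=1}^{d_s}h_{\phi,k}.
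$$

Since $\chi_k^+\ge1$, we have $m_k\le\sqrt{2/\pi}\,h_k+L_\beta h_k^2$.

**Theorem 2.** *If $\operatorname{Lip}(\log\beta)\le L_\beta$, then all Lipschitz functions $f$ and $v$ satisfy*

$$
\|Kf-f\|\le M\operatorname{Lip}(f),\qquad \|Gv-v\|\le M_\phi\operatorname{Lip}(v).
$$

To pass from regression to value functions, subtract (1) from (4):

$$
V_D-V^*=\underbrace{\Pi(K-I)r}_{\rm A}+\underbrace{\Pi P(G-I)V_D}_{\rm B}+\underbrace{\Pi(K-I)PGV_D}_{\rm C}+\Pi P(V_D-V^*).\tag{5}
$$

Term A comes from averaging rewards, term B from blurring next states, and term C from averaging transition laws. Theorem 2 bounds A and B, and the last summand is a contraction of the left side. This gives the main result.

**Theorem 3.** *Assume (H), and let $\Delta=\|\Pi(K-I)PGV_D\|$. Then*

$$
\|V_D-V^*\|\le\frac{L_RM+\gamma_cL_VM_\phi+\Delta}{1-\gamma_c}.\tag{6}
$$

*If, moreover, every bounded Lipschitz function $v$ satisfies*

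$$
\operatorname{Lip}(Pv)\le L_1\operatorname{Lip}(v)+L_0\|v\|,\tag{7}
$$

*then $\Delta\le(L_1L_V+L_0V_{\max})\,M$.*

Condition (7) covers the two usual notions of regular dynamics.

- If the discount is a constant $\gamma$ and $x\mapsto p(\cdot|x)$ is $\lambda$-Lipschitz in the Wasserstein-1 distance, it holds with $L_1=\gamma\lambda$ and $L_0=0$.
- If $x\mapsto p_\gamma(\cdot|x)$ is $\lambda$-Lipschitz in $L^1(\mathrm ds')$, it holds with $L_1=0$ and $L_0=\lambda$.

In both cases the bias is of the order of the bandwidths as these tend to zero, provided $L_V$ stays bounded.

#### 3.2.1 A Comparison with the Published Bound

Factoring $\prod_i\chi_i^+$ out of the numerator of $\mathrm A_{\rm Bias}$ gives

$$
\mathrm A_{\rm Bias}=\frac\rho2\,L_RM,\qquad \rho=\prod_{k=1}^d\frac{\chi_k^+}{\chi_k^-}\ge1.\tag{8}
$$

The expression in parentheses in (2) is therefore $\frac\rho2L_RM+\frac12\gamma_cL_VM_\phi$. In particular, (6) implies (2) with its right side doubled and $\Delta/(1-\gamma_c)$ added. It implies (2) verbatim whenever

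$$
\Delta+\tfrac12\gamma_cL_VM_\phi\le\big(\tfrac\rho2-1\big)L_RM.
$$

For a fixed common bandwidth and $L_\beta>0$, the factor $\rho$ is exponential in $d$, while $M$ is linear in $d$.

Term C is lost in the appendix of [1], in the first line of the estimate of $\mathrm B_{\rm Bias}$. There, the transition law at the sampled pair is replaced by the law at the queried pair. Later in the same estimate, the absolute Gaussian moment $\sqrt{2/\pi}\,h$ is evaluated as $h/\sqrt{2\pi}$. The regression bound quoted as [1, Theorem 2] also lacks a factor of two, and fails whenever $\rho<2$ (Section 5.2).

## 4 Related Work

The proof combines a perturbation argument for Bellman equations with a regression estimate. We discuss the origins of each.

### 4.1 Approximate Bellman Equations

**Kernel Models:** Kernel-based reinforcement learning goes back to Ormoneit and Sen [4]. The density-based equation used here is due to Kroemer and Peters [5], and its policy-dependent form to [1], [2]. Gordon [7] showed that averaging operators preserve the Bellman contraction. Closest to our formulation, Wang [10] composes the operator $K$ with a Bellman optimality operator on a compact space and bounds the smoothing error in terms of the bandwidth.

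**Model Error:** Identity (5) is an instance of the standard argument behind the simulation lemma of Kearns and Singh [6], and we claim no novelty for the technique. Wasserstein-Lipschitz dynamics are used to control model error by Asadi, Misra and Littman [8], and kernel smoothing error by Domingues et al. [9]. Condition (7) follows this line of work.

### 4.2 Kernel Regression

Tosatto, Akrour and Peters [3] introduced the finite-bandwidth analysis under a log-Lipschitz design. They also treat bounded domains and pointwise Lipschitz conditions, which are not needed in [1] and which we do not address. Their method bounds the numerator and the denominator of $Kf-f$ separately, using a different worst-case density for each. This is the origin of $\rho$.

We compare normalized densities instead, one coordinate at a time. The comparison is Chebyshev's classical inequality for oppositely ordered functions [11], whose one-line proof we include. We are not aware of an earlier statement of the sharp constant $M$ or of the failure of (2).

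## 5 Analytical Evaluation

We test both bounds on two tasks that can be solved exactly. Both satisfy (H), have noiseless rewards, and use a constant discount $\gamma=\gamma_c\in(0,1)$, so they also apply to [2, Theorem 3]. The computations are in Appendix B and play no role in the proof of Theorem 3.

### 5.1 Switch Task

Let $d_s=d_a=1$, with

$$
r(s,a)=\max(-1,\min(1,s)),\qquad \beta(s,a)=\tfrac14e^{-|s|-|a|}.
$$

The next state is uniform on $[1,2]$ if $a\ge0$, and uniform on $[-2,-1]$ otherwise. The policy always plays $a=0$.

**Proposition 1.** *For all positive bandwidths, (H) holds with $R_{\max}=L_R=L_\beta=1$ and $L_V=3$, and*

$$
V^*(0)-V_D(0)=\frac\gamma{1-\gamma},\qquad \Delta\le\gamma.
$$

The right side of (2) tends to zero with the bandwidths, but this bias does not change. Hence no constant multiple of (2) is valid, and (H) does not imply consistency. In the same limit, (6) becomes an equality, so the coefficient of $\Delta$ is optimal. Appendix B shows that (2) also fails with a Gaussian policy and dynamics that depend smoothly on the action.

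### 5.2 Cone Task

In any dimension, fix $\tau,\zeta,L_\beta>0$ and let

$$
r(x)=\min(|x|,\tau),\qquad \beta(x)\propto\exp\Big(L_\beta\sum_k\min(|x_k|,\,2\tau-|x_k|)\Big).
$$

The next state is uniform on $[-\zeta,\zeta]^{d_s}$ regardless of $x$, and the policy always plays $a=0$.

**Proposition 2.** *Here $\Delta=0$, and (H) holds with $L_R=1$ and $L_V=1+2L_\beta\tau$. Taking limits in the order listed, the bias $V_D(0)-V^*(0)$ tends to*

1. *$M/(1-\gamma)$ as $\zeta\to0$, $\mathbf h_\phi\to0$, $\tau\to\infty$;*
2. *$\gamma M_\phi/(1-\gamma)$ as $\zeta\to0$, $\mathbf h\to0$, $\tau\to\infty$, with $L_\beta=\tau^{-2}$.*

Thus the first two coefficients in (6) are optimal as well, and so are the constants in Theorem 2. Even though term C vanishes, the first limit violates (2) whenever $\rho<2$, and the second violates it by a factor of two.

## 6 Conclusion and Future Work

The bias of the nonparametric Bellman equation has three sources. One identity separates them, and one smoothing estimate controls all three when the dynamics are regular. The resulting bound corrects the guarantee of [1] and removes its exponential dependence on the dimension.

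Like the original, the bound concerns the value function with infinite data. It leaves open the finite-sample error and the bias of the policy gradient itself.

# Appendix

## A Support to the Theoretical Analysis

Sections A.1 and A.2 contain the complete proofs of Theorems 1–3.

### A.1 Existence and Uniqueness

If a linear operator $T$ on bounded measurable functions has norm at most $\gamma_c$, the geometric series $\sum_{t\ge0}T^t$ inverts $I-T$. Hence, for bounded $e$,

$$
v=e+Tv\ \text{ has exactly one bounded solution, and }\ \|v\|\le\frac{\|e\|}{1-\gamma_c}.\tag{9}
$$

**Proof of Theorem 1.** For (1) and (4), apply (9) with $T=\Pi P$ and $T=\Pi KPG$, respectively.

If $V_n$ solves (3), the numbers $q_i=r_i+\gamma_iGV_n(s_i')$ satisfy $V_n=\sum_iq_i\Pi\varepsilon_i$, and therefore $\mathbf q=\mathbf r+\hat{\mathbf P}\mathbf q$. Conversely, every solution of this linear system yields a solution of (3). The matrix $\hat{\mathbf P}$ is nonnegative with row sums $\gamma_i\le\gamma_c$. So (9), applied to functions on $\{1,\dots,n\}$, gives a unique $\mathbf q$, with $\|\mathbf q\|\le V_{\max}$. Finally, $V_n(s)$ is an average of the $q_i$. ∎

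This proof applies equally to the general positive normalized kernels of [1, Theorem 1].

### A.2 The Bias Bound

**Proof of Theorem 2.** Fix $x$, and let $\delta\in\mathbb R^d$ have density proportional to $\kappa(x,x+\delta)\beta(x+\delta)$. Then

$$
|Kf(x)-f(x)|=|\mathbb Ef(x+\delta)-f(x)|\le\operatorname{Lip}(f)\sum_k\mathbb E|\delta_k|.
$$

It suffices to show that $|\delta_k|$ has mean at most $m_k$ conditionally on the other coordinates. Fix those coordinates, and let $b(t)$ be the value of $\beta(x+\delta)$ at $\delta_k=t$. The conditional density of $|\delta_k|$ on $(0,\infty)$ is proportional to $u(t)g(t)$, where

$$
u(t)=e^{-L_\beta t}\big(b(t)+b(-t)\big),\qquad g(t)=e^{L_\beta t-t^2/(2h_k^2)}.
$$

Completing the square gives $\int_0^\infty g=\sqrt{\pi/2}\,h_k\chi_k^+$. Integrating the identity $h_k^2g'=(L_\beta h_k^2-t)g$ then gives

$$
\int_0^\infty t\,g=L_\beta h_k^2\int_0^\infty g+h_k^2=m_k\int_0^\infty g.
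$$

Since $\log b$ is $L_\beta$-Lipschitz, $u$ is nonincreasing. Thus $(t-m_k)u(t)\le(t-m_k)u(m_k)$ for every $t>0$, and

$$
\int_0^\infty(t-m_k)\,u\,g\le u(m_k)\int_0^\infty(t-m_k)\,g=0.
$$

This is the required bound on the conditional mean.

For $G$, the first display of the proof applies with a centered Gaussian $\delta\in\mathbb R^{d_s}$, for which $\mathbb E|\delta_k|=\sqrt{2/\pi}\,h_{\phi,k}$. ∎

**Proof of Theorem 3.** The right side of (5) telescopes to $\Pi K(r+PGV_D)-\Pi(r+PV^*)$, which equals $V_D-V^*$. By Theorem 2,

$$
\|\mathrm A\|\le L_RM,\qquad \|\mathrm B\|\le\gamma_cL_VM_\phi,
$$

and $\|\mathrm C\|=\Delta$ by definition. Applying (9) to (5) with $T=\Pi P$ proves (6).

The function $GV_D$ is an average of translates of $V_D$, so it is $L_V$-Lipschitz and bounded by $V_{\max}$. Under (7), Theorem 2 gives

$$
\Delta\le M\operatorname{Lip}(PGV_D)\le(L_1L_V+L_0V_{\max})\,M.\qquad∎
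$$

### A.3 The Infinite-Data Limit

The following fact only justifies the interpretation of (4), and is not used elsewhere.

**Proposition 3.** *If $|R|\le R_{\max}$, then almost surely $V_n(s)\to V_D(s)$ for every $s$.*

*Proof.* The empirical laws of i.i.d. Euclidean random vectors converge weakly to their common law, almost surely [12]. Fix a dataset for which this holds.

Since $\|V_n\|\le V_{\max}$, the Gaussian convolutions $GV_n$ are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $GV_n$ converges locally uniformly to a bounded continuous function $U$. Along it, weak convergence and tightness of the empirical laws give, for each $x$,

$$
\frac{n^{-1}\sum_i\kappa(x,x_i)\big(r_i+\gamma_iGV_n(s_i')\big)}{n^{-1}\sum_i\kappa(x,x_i)}\longrightarrow K(r+PU)(x).
$$

Dominated convergence yields $V_n\to V:=\Pi K(r+PU)$ pointwise, and then $U=GV$. So $V$ is a bounded solution of (4), and $V=V_D$. As the initial subsequence was arbitrary, the whole sequence converges. ∎

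## B Support to the Analytical Evaluation

To verify the hypothesis on $L_V$ in both tasks, we use

$$
\operatorname{Lip}(Kr)\le L_R+2L_\beta\|r\|.\tag{10}
$$

To see this, write $Kr=N/Z$, where $N$ and $Z$ are the Gaussian convolutions of $r\beta$ and $\beta$. Almost everywhere, $|\partial_k\beta|\le L_\beta\beta$ and $|\partial_k(r\beta)|\le(L_R+L_\beta\|r\|)\beta$. Convolving gives $|\partial_kZ|\le L_\beta Z$ and $|\partial_kN|\le(L_R+L_\beta\|r\|)Z$. Since $|N|\le\|r\|Z$, the quotient rule proves (10).

### B.1 Switch Task

**Proof of Proposition 1.** More generally, let the next state be uniform on $[1,2]$ with probability $(1+w(a))/2$ and uniform on $[-2,-1]$ otherwise, where $|w|\le1$. Let the policy be independent of the state. Then $P1=\gamma$, and $Pv=\gamma w\int_1^2v$ for every bounded odd function $v$.

Both $\beta$ and $\kappa$ factor over states and actions. Hence $Kw$ depends only on $a$, and $F=Kr$ depends only on $s$. By symmetry, $F$ and $GF$ are odd. Put $\eta=\int_1^2GF\in[-1,1]$. Substitution in (1) and (4) verifies that

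$$
V^*=\Pi r+\frac{\gamma\,\Pi w}{1-\gamma},\qquad V_D=F+\frac{\gamma\eta\,\Pi Kw}{1-\gamma},\tag{11}
$$

where $\Pi w$ and $\Pi Kw$ are constants. By (10), $\operatorname{Lip}(V_D)\le3$.

In the switch task, $w=1$ on $[0,\infty)$ and $w=-1$ elsewhere. So $\Pi w=w(0)=1$, while $\Pi Kw=Kw(0)=0$ by symmetry. Therefore $V^*(0)=\gamma/(1-\gamma)$ and $V_D(0)=0$. Finally, $PGV_D=\gamma\eta w$, which gives $\Delta=\gamma|\eta|\le\gamma$. ∎

**A Smooth Variant.** Fix the bandwidths and take $w(a)=\cos(\omega a)$. Then $w(0)=1$, while $Kw(0)\to0$ as $\omega\to\infty$ by the Riemann–Lebesgue lemma. For fixed $\omega$ and the policy $\mathcal N(0,\sigma^2)$, continuity gives $\Pi w\to1$ and $\Pi Kw\to Kw(0)$ as $\sigma\to0$. By (11), the bias at $s=0$ can be made arbitrarily close to $\gamma/(1-\gamma)$ without changing any constant in (2).

### B.2 Cone Task

**Proof of Proposition 2.** Let $\langle v\rangle$ be the average of $v$ over $[-\zeta,\zeta]^{d_s}$. Then $Pv=\gamma\langle v\rangle$ is constant, so $\Delta=0$. With $F(s)=Kr(s,0)$, substitution in (1) and (4) gives

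$$
V^*=\Pi r+\frac{\gamma\langle\Pi r\rangle}{1-\gamma},\qquad V_D=F+\frac{\gamma\langle GF\rangle}{1-\gamma}.
$$

The value of $L_V$ follows from (10). Since $\Pi r(0)=0$, letting $\zeta\to0$ gives

$$
V_D(0)-V^*(0)\longrightarrow F(0)+\frac{\gamma\,GF(0)}{1-\gamma}.\tag{12}
$$

*First limit.* As $\mathbf h_\phi\to0$, the right side of (12) tends to $Kr(0)/(1-\gamma)$. As $\tau\to\infty$, the reward increases to $|x|$ and the unnormalized density increases to $e^{L_\beta|x|}$. Apply monotone convergence to the numerator and the denominator of $Kr(0)$. Under the limiting weight, $|x_k|$ has density proportional to the function $g$ of Section A.2, whose mean is $m_k$. Hence $Kr(0)\to M$.

*Second limit.* As $\mathbf h\to0$, Theorem 2 shows that $F\to\min(|s|,\tau)$ uniformly. The right side of (12) therefore tends to

$$
\frac{\gamma}{1-\gamma}\int\min(|s|,\tau)\,\phi(s,0)\,\mathrm ds.
$$

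As $\tau\to\infty$, this increases to $\gamma M_\phi/(1-\gamma)$, while $L_V=1+2/\tau\to1$. ∎
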